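# How Deep Should a Network Be to Separate Two Manifolds?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple manifold problem, a ReLU network is trained to distinguish two $d$-dimensional submanifolds of the sphere with curvature at most $\kappa$ and separation $\Delta$. Existing guarantees treat curves and require a large depth. We ask which depth is best. For the neural tangent kernel dynamics, we determine the worst-case number of gradient steps needed to fit the labels, at every depth and in every dimension, up to constants independent of the ambient dimension. The best depth has order $1/\Delta$ for curves and $\sqrt{\kappa/\Delta}$ for $d\ge3$. For surfaces, all depths between these two are equally good. The hardest configuration is a pair of manifolds twisted around each other. At the best depth, the tangent kernel attains, up to a constant, the largest worst-case margin of any normalized kernel. For smooth curves we also construct certificates at depth $\Delta^{-1-\varepsilon}$ and show that the exponent $1$ is optimal.

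## 1 Introduction

Data with low-dimensional structure give a setting in which the architecture of a network can be related to the geometry of its task. Buchanan, Gilboa and Wright (2021) formalized this as the *multiple manifold problem*, in which a fully-connected ReLU network of depth $L$ is trained to classify two disjoint submanifolds of the sphere. Their analysis identifies depth as a fitting resource. The neural tangent kernel (NTK) sharpens as $L$ grows, and two coaxial circles become easy to fit once $L\gtrsim1/\Delta$. They conjectured that other geometries behave similarly.

This gives a sufficient depth. It does not say how much training time depth saves, whether a network can be too deep, or whether the picture survives beyond curves. We answer these questions by computing the worst-case training time.

**Theorem 1 (informal).** *Let $\omega=\sqrt{\kappa/\Delta}$. Over pairs of $d$-dimensional manifolds with reach at least $1/\kappa$ and separation at least $\Delta$, the worst-case number of NTK gradient steps needed to fit the labels at depth $L$ has the following order.*

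| | $L\le\omega$ | $\omega\le L\le1/\Delta$ | $L\ge1/\Delta$ |
|---|---|---|---|
| $d=1$ | $\dfrac1{L\Delta^2\log(e/\omega\Delta)}$ | $\dfrac1{L\Delta^2\log(e/L\Delta)}$ | $\dfrac L{\log(eL\Delta)}$ |
| $d=2$ | $\dfrac\omega{L\Delta^2}$ | $\dfrac1{\Delta^2}$ | $\dfrac L\Delta$ |
| $d=3$ | $\dfrac{\omega^2}{L\Delta^2}$ | $\dfrac L{\Delta^2\log(eL/\omega)}$ | $\dfrac L{\Delta^2\log(e/\omega\Delta)}$ |
| $d\ge4$ | $\dfrac{\omega^{d-1}}{L\Delta^2}$ | $\dfrac{L\omega^{d-3}}{\Delta^2}$ | $\dfrac{L\omega^{d-3}}{\Delta^2}$ |

The rule that depth should resolve the gap between the classes is therefore special to curves. For $d\ge3$, a network that resolves the gap is polynomially slower than a shallower one. The length worth resolving is $\sqrt{\Delta/\kappa}$, the distance over which the two manifolds can exchange places.

Our contributions are the following.

- *A sharp law for training time.* The upper bound holds for every admissible configuration and every data distribution. A single configuration, the twisted pair, matches it at all depths (Theorem 1).
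- *Optimality among kernels.* At the best depth, no normalized kernel has a better worst-case margin than the ReLU NTK, up to a constant (Theorem 2).
- *Certificates at nearly optimal depth.* For smooth curves, the conjecture of Buchanan et al. holds with $\Delta^{-1-\varepsilon}$ in place of $\Delta^{-1}$ (Theorem 3).

### 1.1 Related Work

**Deep networks and manifold data.** The closest work is that of Wang, Buchanan, Gilboa and Wright (2021), who construct certificates for general smooth curves. Their depth requirement includes a polynomial of degree up to $24$ in $1/\Delta$. It also includes a power of $1/\Delta$ whose exponent grows with the number of near self-intersections, which they call the clover number. Theorem 3 replaces both exponents by $1+\varepsilon$, at the price of assuming more derivatives. Neither that paper nor Buchanan et al. gives matching lower bounds on training time or a fitting guarantee for $d\ge2$. Basri and Jacobs (2017) and Dirksen et al. (2022) study representation and separability rather than training time.

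**Depth in the kernel regime.** The function space of the ReLU NTK is essentially the same at every fixed depth (Bietti and Bach, 2021; Chen and Xu, 2021). At fixed inputs, the normalized kernel degenerates as $L\to\infty$ (Huang et al., 2020; St-Arnaud et al., 2025). Our question lies between these regimes. We use the power series of the kernel, as do Murray et al. (2023), together with decay estimates like those of Wang et al.

**Margins.** Many analyses of network training assume an NTK margin (Ji and Telgarsky, 2020; Chen et al., 2021). We compute this margin from the geometry. Lower bounds valid for all kernels go back to Ben-David et al. (2002), and approximation by Gaussian kernels on a single manifold is studied by Ye and Zhou (2008).

## 2 Problem Formulation and Main Results

### 2.1 Data Model and Network Definitions

A *configuration* is a set $\mathcal M=\mathcal M_+\cup\mathcal M_-\subset\mathbb S^{n_0-1}$ with the following properties.

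- **(A1)** Each $\mathcal M_\pm$ is a smooth, compact, connected $d$-manifold without boundary, with reach at least $1/\kappa$ in $\mathbb R^{n_0}$.
- **(A2)** The Euclidean distance between $\mathcal M_+$ and $\mathcal M_-$ is at least $\Delta$.
- **(A3)** $\langle x,x'\rangle\ge0$ for all $x,x'\in\mathcal M$.
- **(A4)** $\operatorname{vol}(\mathcal M\cap B(x,t))\le Dt^d$ for all $x\in\mathbb R^{n_0}$ and $t>0$.

The reach controls both the curvature of a manifold and how closely it approaches itself. Condition (A3), also used by Wang et al., holds for images with nonnegative pixels. The target is $f_\star=\pm1$ on $\mathcal M_\pm$.

We assume $\kappa\ge10d$, $\Delta\le\min\{c_0,1/\kappa\}$ and $D\ge D_0$, where $c_0,D_0$ depend only on $d$. Then $\kappa\le\omega\le1/\Delta$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $D$.

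Put $\varphi(\nu)=\arccos\big((1-\nu/\pi)\cos\nu+\pi^{-1}\sin\nu\big)$, $\nu_0=\nu$ and $\nu_{\ell+1}=\varphi(\nu_\ell)$. The normalized NTK at depth $L$ is
$$K_L(\cos\nu)=\frac1L\sum_{\ell=0}^{L-1}\cos\nu_\ell\prod_{i=\ell}^{L-1}\Big(1-\frac{\nu_i}\pi\Big).\tag{2.1}$$
The tangent kernel $\Theta(x,x')$ of a random network of width $n$ concentrates around $\frac{nL}2K_L(\langle x,x'\rangle)$ (Buchanan et al., Theorem 2).

### 2.2 Error Dynamics, Certificates and Margins

For a probability measure $\mu$ on $\mathcal M$, let $\mathbf K[g]=\int K_L(\langle\cdot,x'\rangle)g(x')\,d\mu(x')$. Then $0\preceq\mathbf K\preceq\mathrm{Id}$ on $L^2_\mu$.

We study the infinite-width dynamics from $f_0=0$ with step size $\tau\in(0,1]$. This corresponds to subtracting the initial output and using the learning rate $2\tau/(nL)$. For the *square loss*,
$$f_{j+1}=f_j+\tau\mathbf K[f_\star-f_j].\tag{2.2}$$
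For the *exponential loss* $\log\int e^{-f_\star f}d\mu$,
$$f_{j+1}=f_j+\tau\,\frac{\mathbf K[f_\star e^{-f_\star f_j}]}{\int e^{-f_\star f_j}d\mu}.\tag{2.3}$$
A function $f$ *separates* the manifolds if $f_\star f>0$ everywhere on $\mathcal M$.

In these units, a *certificate* in the sense of Buchanan et al., for a bounded error $\zeta$, is a function $g$ with $\|\mathbf K[g]-\zeta\|_{L^2_\mu}\lesssim1/L$ and $\|g\|_{L^2_\mu}\lesssim L$, up to logarithms. The *margin* of a kernel $K$ with feature map $\Phi$ is
$$\gamma(K,\mathcal M)=\sup_{\|w\|\le1}\ \inf_{x\in\mathcal M}f_\star(x)\langle w,\Phi(x)\rangle .$$

### 2.3 Main Results

Define
$$\chi_L(s)=\min\Big\{\frac sL,\frac Ls\Big\},\qquad h(s)=\frac{\min\{1,\Delta^2s^2\}}{s^d},\qquad \frac1{T(L)}=\int_\omega^\infty\chi_L(s)h(s)\frac{ds}s .\tag{2.4}$$
Splitting the integral at $s=L$ and $s=1/\Delta$ shows that $T(L)$ has the order given in the table. In particular,
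$$T_\star:=\min_LT(L)\asymp\begin{cases}\Delta^{-1},&d=1,\\ \kappa^{d/2-1}\Delta^{-d/2-1},&d\ge2.\end{cases}$$

**Theorem 1.** *The following hold for every $L\ge1$ and $\tau\in(0,1]$.*

1. *For every configuration, every $\mu$ and every $\varepsilon\in(0,1)$, the iterates (2.2) satisfy $\|f_j-f_\star\|_{L^2_\mu}\le\varepsilon$ whenever $j\tau\ge C_\varepsilon T(L)$.*
2. *For every configuration and every $\mu$ with density at least $\rho_0\in(0,1]$, the iterates (2.3) separate the manifolds whenever $j\tau\ge CT(L)\log\frac L{\Delta\rho_0}$.*
3. *There are a configuration in $\mathbb S^{2d+2}$ and a measure with density $\asymp1$ and $\mu(\mathcal M_-)=1/4$, neither depending on $L$, with the following property. Under either (2.2) or (2.3), $f_j\ge0$ on all of $\mathcal M_-$ whenever $j\tau\le cT(L)$.*

On the configuration in part 3 we have $\|\mathbf K\|\ge c$. Thus $\tau=1$ is within a constant of the largest stable step for (2.2).

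**Theorem 2.** *The infimum of $\gamma(K_L,\mathcal M)^2$ over configurations is $\asymp1/T(L)$. Moreover, let $n_0\ge2d+3$, and let $K$ be any continuous positive semidefinite kernel on $\mathbb S^{n_0-1}$ with $K(x,x)\le1$. Then some configuration has $\gamma(K,\mathcal M)^2\le C/T_\star$.*

For curves we also obtain separation with the square loss. Here we drop (A1) and (A4), so the curves may nearly intersect themselves. We parameterize them by $\mu$-measure: $s\mapsto x(s)$ maps a disjoint union of two circles onto $\mathcal M$ and carries Lebesgue measure to $\mu$. We set $|s-s'|=\infty$ for points on different circles.

**Theorem 3.** *Let $d=1$, $\varepsilon\in(0,1)$ and $B\ge1$. Assume (A3), that the derivatives of $x(\cdot)$ of order at most $6+4/\varepsilon$ are bounded by $B$, and that*
$$\|x(s)-x(s')\|\ge\min\{\Delta,|s-s'|/B\}\quad\text{for all }s,s'.$$
*There is $C=C(\varepsilon,B)$ such that, for $L\ge C\Delta^{-1-\varepsilon}$:*

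1. *every $\zeta$ of unit norm that is constant on each curve has a certificate with $\|\mathbf K[g]-\zeta\|_{L^2_\mu}\le1/L$ and $\|g\|_{L^2_\mu}\le CL/\log L$;*
2. *the iteration (2.2) with $\tau=1$ separates the curves at some step $j\le CL$.*

*Conversely, there are coaxial circles on which any $g$ with $\|\mathbf K[g]-f_\star\|_{L^2_\mu}\le1/2$ and $\|g\|_{L^2_\mu}\lesssim L$ forces $L\gtrsim1/\Delta$. With class masses $3/4$ and $1/4$, separating these circles takes $\gtrsim1/\Delta$ steps at every depth.*

Part 1 extends to any density bounded above and below, with adjusted constants, by multiplying $g$ by the ratio of the densities.

## 3 Key Proof Elements

### 3.1 The Kernel: Depth Selects a Scale

On the sphere, $\langle x,x'\rangle^k$ resembles a Gaussian of width $k^{-1/2}$. The NTK is a mixture of these kernels, and $\chi_L(s)$ is the weight that it gives to width $1/s$.

**Proposition 1.** *We have $K_L(t)=\sum_{k\ge0}p_kt^k$ with $p_k\ge0$ and $\sum_kp_k=1$. There is an absolute constant $A_0$ such that*
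$$\sum_{s^2\le k<A_0s^2}p_k\asymp\chi_L(s)\qquad\text{for all }s\ge1,\ L\ge1 .$$
*Also $K_L\ge c$ on $[1/4,1]$, and $1-K_L(\cos\nu)\le CL\nu$.*

If a positive function $u$ changes by a bounded factor on every interval $[s,2s]$, summing over blocks gives
$$\sum_{k\ge s_0^2}p_k\,u(\sqrt k)\asymp\int_{s_0}^\infty\chi_L(s)u(s)\frac{ds}s\qquad(s_0\ge1).\tag{3.1}$$

### 3.2 Fitting at a Single Scale

Within a ball of radius about $1/\omega$, each manifold is close to a flat disc. A linear function of slope $O(1/\Delta)$ therefore fits the labels there. We glue these local fits using bumps of width $1/s$. There are about $s^d$ bumps, and each costs $1+(s\Delta)^{-2}$ in squared norm, for a total of order $1/h(s)$.

**Proposition 2.** *For every $\varepsilon\in(0,1)$, every configuration and every integer $k\ge C_\varepsilon\omega^2$, there is $F_k\in(\mathbb R^{n_0})^{\otimes k}$ with*
$$\sup_{x\in\mathcal M}|\langle F_k,x^{\otimes k}\rangle-f_\star(x)|\le\varepsilon,\qquad\|F_k\|^2\le C_\varepsilon/h(\sqrt k).$$

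The best depth can now be read off from $h$. On $[\omega,1/\Delta]$ we have $h(s)=\Delta^2s^{2-d}$. This increases for $d=1$, is constant for $d=2$, and decreases for $d\ge3$.

### 3.3 The Twisted Pair

Let $\eta=\Delta^2/4$, and let $m\ge0$ be an integer with $m\Delta\le d^{-1/2}$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^d$ define
$$x_\pm(\theta)=\Big(\sqrt{\tfrac34-\eta},\ \tfrac1{2\sqrt d}e^{i\theta_1},\dots,\tfrac1{2\sqrt d}e^{i\theta_d},\ \pm\sqrt\eta\,e^{im\theta_1}\Big)\in\mathbb R\times\mathbb C^{d+1}.\tag{3.2}$$
In Fourier coordinates, these are the translation orbits of two periodic images that differ by a faint texture of frequency $m$. For $d=1$ they form a double helix, which becomes a pair of coaxial circles when $m=0$. The vector joining the classes rotates at frequency $m$, so kernels much wider than $1/m$ average it away.

Let $\mu_\pm$ be the images of the uniform measure. For a kernel $K$ with feature map $\Phi$, put
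$$\lambda(K)=\tfrac14\Big\|\int\Phi\,d\mu_+-\int\Phi\,d\mu_-\Big\|^2 .$$
This quantity is linear in $K$. Averaging the margin inequality over $\mu_\pm$ gives $\gamma(K,\mathcal M)^2\le\lambda(K)$.

**Proposition 3.** *The pair (3.2) has the following properties.*

- **(a)** *For $m=\lfloor\omega/\sqrt{10d}\rfloor\asymp\omega$, it satisfies (A1)–(A4).*
- **(b)** *$\lambda(K_L)\lesssim\int_{\max\{m,1\}}^\infty\chi_L(s)h(s)\,ds/s$.*
- **(c)** *If $m\ge1$ and $K$ is as in Theorem 2, some rotation of the pair has $\lambda(K)\lesssim\sup_{s\ge m}h(s)$.*
- **(d)** *For $\mu=\frac12(\mu_++\mu_-)$ we have $\mathbf K[f_\star]=\lambda(K_L)f_\star$. For $\mu=\frac34\mu_++\frac14\mu_-$, both (2.2) and (2.3) have $f_j\ge0$ on $\mathcal M_-$ whenever $j\tau\lambda(K_L)\le1/8$.*

### 3.4 Curves: Propagating Smoothness

On curves, $\mathbf K$ is bounded below by $c\log L/L$ on functions that vary slowly compared with the scale $1/L$. It also nearly commutes with sliding along the curves. The training error therefore stays smooth and decays exponentially. Summing the errors produces a certificate, without inverting $\mathbf K$ or requiring the interaction between the curves to be small.

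## 4 Discussion

**What depth pays for.** For $m=0$ and $d\ge2$, Proposition 3(b) gives $\lambda(K_L)\lesssim\Delta^2$ at every depth. The linear term of $K_1$ alone gives $\lambda(K_1)\ge\Delta^2/8$. On this analogue of the coaxial circles, depth gains at most a constant factor. Moreover $L\lambda(K_L)\lesssim\Delta$, so any $g$ with $\|\mathbf K[g]-f_\star\|_{L^2_\mu}\le1/2$ has norm $\gtrsim L/\Delta$. No depth gives certificates uniformly in $\Delta$ beyond dimension one.

**Iterations and layers.** Since $\chi_L(s)/L$ is nonincreasing in $L$, the product $L\,T(L)$ is nondecreasing. In the worst case, depth trades iterations for layers at best one for one.

**Finite width.** Our theorems concern the infinite-width dynamics. Replacing $K_L$ by $2\Theta/(nL)$ changes the iterates (2.2), for $\tau\le1/2$, by at most $j\tau\|2\Theta/(nL)-K_L\|_\infty$ in $L^2_\mu$. By Theorem 2 of Buchanan et al., the $L^2$ upper and lower bounds persist for the random initial kernel once $n\gtrsim L\,T(L)^2$, up to logarithms. We have not determined the width needed to control changes of the kernel during training.

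**Separation with the square loss.** For $d\ge2$, our square-loss upper bound is in $L^2$, and exact separation uses the exponential loss. If both classes are orbits of one group of rotations and $\mu$ is invariant, the iterates are constant on each class, so the $L^2$ bound gives separation too. The sharp square-loss separation time for general configurations remains open, as does the dependence of our constants on $d$.

## References

- R. Basri and D. Jacobs. Efficient representation of low-dimensional manifolds using deep networks. ICLR, 2017.
- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021. arXiv:2008.11245.
- L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
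- Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
- S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.
- H. Federer. Curvature measures. Trans. Amer. Math. Soc., 1959.
- K. Huang, Y. Wang, M. Tao and T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.
- P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom., 2008.
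- I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J., 1942.
- W. St-Arnaud, M. Carvalho and G. Farnadi. Revisiting the neural tangent kernel: the role of large width and depth. arXiv:2511.07272, 2025.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- T. Wang, S. Buchanan, D. Gilboa and J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021. arXiv:2107.14324.
- G.-B. Ye and D.-X. Zhou. Learning and approximation by Gaussians on Riemannian manifolds. Adv. Comput. Math., 2008.

## Appendices: Summary of Contents

Appendix A proves the three theorems from the propositions of Section 3. Appendices B, C and D prove Propositions 1, 2 and 3, respectively.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Write $T=T(L)$, and use the unit-norm feature map $\Phi(x)=\bigoplus_k\sqrt{p_k}\,x^{\otimes k}$. Take the tensors $F_k$ of Proposition 2 for $k\ge k_0=C_\varepsilon\omega^2$, and set
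$$S=\sum_{k\ge k_0}p_kh(\sqrt k),\qquad w=\bigoplus_{k\ge k_0}\frac{\sqrt{p_k}\,h(\sqrt k)}S\,F_k .$$
By (3.1) and a rescaling of the integration variable, $S\ge c_\varepsilon/T$. The function $\langle w,\Phi(\cdot)\rangle$ is a convex combination of the functions $\langle F_k,x^{\otimes k}\rangle$. Hence
$$\sup_{\mathcal M}|\langle w,\Phi\rangle-f_\star|\le\varepsilon,\qquad\|w\|^2\le C_\varepsilon/S\le C'_\varepsilon T.\tag{A.1}$$
Taking $\varepsilon=1/2$ gives
$$\gamma^2:=\gamma(K_L,\mathcal M)^2\ge c/T.\tag{A.2}$$

*Part 1.* Let $Rv=\langle v,\Phi(\cdot)\rangle\in L^2_\mu$, so that $\mathbf K=RR^*$. Then
$$\|(\mathrm{Id}-\tau\mathbf K)^jR\|^2\le\sup_{0\le z\le1}z(1-\tau z)^{2j}\le\frac1{2j\tau}.$$
Since $f_\star-f_j=(\mathrm{Id}-\tau\mathbf K)^jf_\star$, (A.1) gives $\|f_j-f_\star\|\le\varepsilon+\sqrt{C'_\varepsilon T/(2j\tau)}$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the claim.

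*Part 2.* We begin with the standard descent argument for the exponential loss (see Ji and Telgarsky, 2021). The iteration (2.3) is gradient descent from $w_0=0$ on
$$\mathcal L(w)=\log\int e^{-f_\star\langle w,\Phi\rangle}d\mu.$$
The negative gradient is an average of the unit vectors $f_\star\Phi$, so its norm lies in $[\gamma,1]$. The Hessian is their covariance and has norm at most $1$. Therefore
$$\mathcal L(w_j)\le-j\tau\gamma^2/2,\qquad\|w_j\|\le j\tau .$$

Suppose $j\tau\ge1$ and $f_\star(x)f_j(x)\le0$. Proposition 1 gives $\|\Phi(x)-\Phi(x')\|^2\le CL\|x-x'\|$. Thus $f_\star f_j\le1$ on the part of the class of $x$ within distance $t=c/(\kappa Lj^2\tau^2)$ of $x$. This set has measure at least $c\rho_0t^d$, by fact (R3) of Appendix C. It follows that
$$j\tau\gamma^2/2\le C+\log(1/\rho_0)+d\log(\kappa Lj^2\tau^2).$$
Restricting (2.4) to $[1/\Delta,2/\Delta]$ shows that $T\le CL\Delta^{-d-1}$. With (A.2) and $\kappa\le1/\Delta$, the last display is impossible for $j\tau\ge CT\log\frac L{\Delta\rho_0}$.

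*Part 3.* Take the pair in Proposition 3(a). By (b), $\lambda(K_L)\lesssim1/T$. Now apply (d). ∎

### A.2 Proof of Theorem 2

The lower bound on the margin is (A.2). The pair in Proposition 3(a) has $\gamma^2\le\lambda(K_L)\lesssim1/T(L)$, which gives the matching upper bound.

For a general kernel, apply Proposition 3(c). For $d=1$ we have $\sup_sh(s)\le\Delta$. For $d\ge2$ we have $\sup_{s\ge m}h(s)\le\Delta^2m^{2-d}$. Both bounds are $\asymp1/T_\star$. ∎

### A.3 Proof of Theorem 3

Constants in this proof may depend on $\varepsilon$ and $B$. Put
$$\beta=\frac\varepsilon{2+2\varepsilon},\qquad J=\lceil2/\beta\rceil,\qquad Q=L^{1-2\beta}.$$
The hypothesis on $L$ ensures $Q\ge\max\{1/\Delta,\log L\}$.

Call $(s,s')$ *near* if $|s-s'|\le B^{-2}$, and *far* otherwise. Write $\delta=\|x(s)-x(s')\|$. The speed is at least $1/B$, so Taylor's formula gives $\delta\asymp|s-s'|$ for near pairs. Far pairs have $\delta\ge c\Delta$. In particular, both parameter circles have length at least $c$. Covering them by short arcs shows that $\mu(B(x,t))\le Ct$ for all $x$ and $t$.

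**Step 1: the errors stay smooth.** Let $U_a$ be translation of the parameter by $a$, and put $\mathbf K_a=U_a\mathbf KU_{-a}$. Its kernel is $K_L(1-q)$, where $q=\frac12\|x(s+a)-x(s'+a)\|^2\in[0,1]$.

For $i\ge1$ and $q>0$, summing Proposition 1 over blocks gives
$$|K_L^{(i)}(1-q)|\le e^i\sum_kp_kk^ie^{-kq}\le Cq^{-i}\chi_L(q^{-1/2})\le Cq^{-i}\min\Big\{1,\frac1{L\sqrt q}\Big\}.$$
For $1\le i\le J$, the product rule gives $|\partial_a^iq|\le Cq$ for near pairs, and $|\partial_a^iq|\le Cq^{1-i/2}$ for all pairs. By the chain rule, at $a=0$,
$$|\partial_a^iK_L(1-q)|\le\begin{cases}C\min\{1,(L\delta)^{-1}\}&\text{for near pairs},\\ CL^{-1}\delta^{-i-1}&\text{for far pairs}.\end{cases}$$
The same bounds hold after any translation. By dominated convergence, $a\mapsto\mathbf K_a$ is $C^J$ in Hilbert–Schmidt norm. Schur's test gives
$$\|\partial_a^i\mathbf K_a\|\le C(\log L+\Delta^{-i})/L\le CQ^i/L .$$

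Let $u_j=(\mathrm{Id}-\mathbf K)^j\zeta$. Since $U_a\zeta=\zeta$, we have $U_au_j=(\mathrm{Id}-\mathbf K_a)^j\zeta$. Differentiate this product $i$ times. There are at most $Cj^r$ terms in which exactly $r$ factors are differentiated, and each has norm at most $CQ^iL^{-r}$. Hence
$$\|u_j^{(i)}\|\le C(1+j/L)^iQ^i\qquad(1\le i\le J).\tag{A.3}$$

**Step 2: coercivity on smooth functions.** Suppose $\|u'\|\le L^{1-\beta}\|u\|$. Let $\mathbf G_k$ be the operator with kernel $G_k=\langle x(s),x(s')\rangle^k$, which lies in $[0,e^{-k\delta^2/2}]$. We have
$$\langle u,\mathbf G_ku\rangle=\int u^2\,\mathbf G_k[1]-\frac12\iint G_k\,(u(s)-u(s'))^2 .$$
Here $\mathbf G_k[1]\ge ck^{-1/2}$. Near pairs contribute at most $Ck^{-3/2}\|u'\|^2$ to the double integral. Far pairs contribute at most $Ck^{-1/2}e^{-ck\Delta^2}\|u\|^2$.

Thus $\langle u,\mathbf G_ku\rangle\ge ck^{-1/2}\|u\|^2$ for $k\ge CL^{2-2\beta}$. Every $\mathbf G_k$ is positive semidefinite, so (3.1) yields, for large $L$,
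$$\langle u,\mathbf Ku\rangle\ge\vartheta\|u\|^2,\qquad\vartheta=c\,\frac{\log L}L .\tag{A.4}$$

**Step 3: decay.** Let $j_*$ be the first index with $\|u_j\|\le1/L$, and let $j_0=\lceil2\vartheta^{-1}\log L\rceil\le CL$. For $j<\min\{j_*,j_0\}$, Fourier interpolation and (A.3) give
$$\frac{\|u_j'\|}{\|u_j\|}\le\Big(\frac{\|u_j^{(J)}\|}{\|u_j\|}\Big)^{1/J}\le CQL^{1/J}\le L^{1-\beta}.$$
Since $\mathbf K^2\preceq\mathbf K$, (A.4) implies $\|u_{j+1}\|^2\le(1-\vartheta)\|u_j\|^2$. Therefore $j_*\le j_0$.

The function $g=\sum_{j<j_*}u_j$ satisfies $\mathbf K[g]=\zeta-u_{j_*}$ and $\|g\|\le2/\vartheta$. This proves part 1.

For $\zeta=f_\star$ we have $u_j=f_\star-f_j$, and
$$\|u_{j_*}\|_\infty^2\le C\|u_{j_*}\|^2+2\|u_{j_*}\|\|u_{j_*}'\|\le CQ/L<1 .$$
This proves part 2.

**The converse.** Take $d=1$ and $m=0$ in (3.2), and write $\lambda=\lambda(K_L)$. For the balanced measure, $\|\mathbf K[g]-f_\star\|\le1/2$ implies $\lambda\|g\|\ge1/2$, by Proposition 3(d). If $L\le1/\Delta$, part (b) gives $L\lambda\lesssim(L\Delta)^2\log(e/L\Delta)$. So $\|g\|\lesssim L$ forces $L\Delta\gtrsim1$.

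Part (b) also gives $\lambda\lesssim\Delta$ at every depth, and (d) then yields the bound on the separation time. ∎

## B Analysis of the Kernel

*Proof of Proposition 1.* The function $1-\pi^{-1}\arccos t=\frac12+\pi^{-1}\arcsin t$ has nonnegative Taylor coefficients. So does $\cos\varphi(\arccos t)$, which is its antiderivative with value $1/\pi$ at zero. The kernel (2.1) is built from these functions by sums, products and compositions, and $K_L(1)=1$. This proves the first claim.

On $(0,\pi/2]$ we have $0<\varphi(\nu)<\nu$ and $\varphi'(\nu)>0$, together with
$$\varphi(\nu)=\nu-\frac{\nu^2}{3\pi}+O(\nu^3),\qquad\varphi'(\nu)=1-\frac{2\nu}{3\pi}+O(\nu^2)$$
(Buchanan et al., Lemma E.5). Consequently
$$\frac1{\varphi(\nu)}-\frac1\nu\asymp1,\qquad\varphi'(\nu)=\Big(\frac{\varphi(\nu)}\nu\Big)^2e^{O(\nu^2)},\qquad1-\frac\nu\pi=\Big(\frac{\varphi(\nu)}\nu\Big)^3e^{O(\nu^2)} .$$

Let $0<\nu\le\arccos\frac14$ and $s=1/\nu$. The first relation gives $\nu_\ell\asymp1/(s+\ell)$, so $\sum_\ell\nu_\ell^2\le C$. The other two telescope to
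$$\dot\nu_\ell:=\frac{d\nu_\ell}{d\nu}\asymp\frac{s^2}{(s+\ell)^2},\qquad\xi_\ell:=\prod_{i=\ell}^{L-1}\Big(1-\frac{\nu_i}\pi\Big)\asymp\Big(\frac{s+\ell}{s+L}\Big)^3 .$$
Since $\cos\nu_\ell\ge1/4$, this shows that $K_L\ge c$ on $[1/4,1]$. It also gives
$$-\frac d{d\nu}(\xi_\ell\cos\nu_\ell)=\xi_\ell\Big(\dot\nu_\ell\sin\nu_\ell+\cos\nu_\ell\sum_{i=\ell}^{L-1}\frac{\dot\nu_i}{\pi-\nu_i}\Big)\asymp\frac{s^2(s+\ell)^2(L-\ell)}{(s+L)^4}.$$
Averaging over $\ell$, we obtain
$$-\frac d{d\nu}K_L(\cos\nu)\asymp\frac{Ls^2}{(s+L)^2}.$$
This implies $1-K_L(\cos\nu)\le CL\nu$, a bound that is trivial for larger $\nu$.

Dividing by $\sin\nu$ gives $K_L'(\cos\nu)\asymp s^2\chi_L(s)$. Since $\arccos(e^{-1/s^2})\asymp1/s$, it follows that
$$\sum_kkp_ke^{-k/s^2}\asymp s^2\chi_L(s)\qquad(s\ge1).\tag{B.1}$$
In particular $\sum_{k\le s^2}kp_k\le Cs^2\chi_L(s)$, which gives the upper bound on blocks.

For the lower bound, note that $s^2\chi_L(s)$ grows at least linearly and at most cubically in $s$. For $b\ge1$, the terms of (B.1) with $k\le(s/b)^2$ or $k\ge(bs)^2$ therefore sum to at most
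$$C\Big(\frac1b+\sum_{i\ge0}(2^{i+1}b)^3e^{-4^ib^2}\Big)s^2\chi_L(s).$$
For a large absolute constant $b$, this is at most half of (B.1). Hence $\sum_{(s/b)^2<k<(bs)^2}p_k\ge c\chi_L(s)$. Replace $s$ by $bs$ and take $A_0=b^4$. ∎

## C Fitting at a Single Scale

We use three standard facts about a compact manifold $N$ without boundary and with reach at least $1/\kappa$.

- **(R1)** $\operatorname{dist}(x-p,T_pN)\le\frac\kappa2\|x-p\|^2$ for all $x,p\in N$. This inequality is equivalent to the reach bound (Federer, 1959, Theorem 4.18).
- **(R2)** Geodesics have curvature at most $\kappa$, so $\operatorname{dist}(p+v,N)\le\frac\kappa2\|v\|^2$ for $v\in T_pN$ (Niyogi et al., 2008, Proposition 6.1).
- **(R3)** $\operatorname{vol}(N\cap B(p,t))\ge ct^d$ for $p\in N$ and $t\le1/(2\kappa)$ (Niyogi et al., 2008, Lemma 5.3).

**Lemma C.1.** *For each $y\in\mathcal M$ there are a vector $a_y$ and a linear subspace $E_y\ni y$ with $2\le\dim E_y\le2d+2$, such that $\|a_y\|\le4/\Delta$, $|\langle a_y,y\rangle|=1$, and, for all $x\in\mathcal M$,*
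$$|\langle a_y,x\rangle-f_\star(x)|\le8\omega\|x-y\|+8\omega^2\|x-y\|^2,\qquad\operatorname{dist}(x,E_y)\le2\kappa\|x-y\|^2 .$$

*Proof.* Let $y_\pm$ be a nearest point of $\mathcal M_\pm$ to $y$; one of the two is $y$ itself. For $x\in\mathcal M_\pm$ we have $\|x-y_\pm\|\le2\|x-y\|$. Let $E_y$ be spanned by $y_+$, $y_-$ and the tangent spaces at these points. The bound on $\operatorname{dist}(x,E_y)$ follows from (R1).

By (R2), the tangent discs of radius $1/(2\omega)$ at $y_\pm$ lie within $\Delta/8$ of $\mathcal M_\pm$. They are therefore compact convex sets at distance at least $3\Delta/4$. Write $P_\pm$ for the tangent projections. There is a unit vector $u$ with
$$H-\frac{\|P_+u\|+\|P_-u\|}{2\omega}\ge\frac{3\Delta}4,\qquad H=\langle u,y_+-y_-\rangle .$$
The vector $b=2u/H$ satisfies $\|b\|\le3/\Delta$ and $\|P_\pm b\|\le4\omega$.

The affine function $\ell(x)=f_\star(y)+\langle b,x-y\rangle$ equals $\pm1$ at $y_\pm$. Splitting $x-y_\pm$ into tangent and normal parts and using (R1),
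$$|\ell(x)-f_\star(x)|\le8\omega\|x-y\|+6\omega^2\|x-y\|^2 .$$
Set $a_y=f_\star(y)y+b-\langle b,y\rangle y$. On the sphere,
$$|\ell(x)-\langle a_y,x\rangle|=\tfrac12|f_\star(y)-\langle b,y\rangle|\,\|x-y\|^2\le2\omega^2\|x-y\|^2 .$$
Adding the last two bounds completes the proof. ∎

*Proof of Proposition 2.* Let $A$ be a large constant depending on $\varepsilon$. Let $k\ge A^6\omega^2$ and $r=A/\sqrt k$, so that $\kappa r\le\omega r\le A^{-2}$. We construct a tensor of order $k+1$, which suffices because $h(\sqrt{k+1})\asymp h(\sqrt k)$. Constants denoted $C$ do not depend on $A$.

**Step 1: a partition of unity.** Let $Y$ be a maximal $r$-separated subset of $\mathcal M$. By (R3) and (A4),
$$\#(Y\cap B(x,tr))\le C(1+t)^d\quad\text{for all }x,t,\qquad\#Y\le Cr^{-d}.\tag{C.1}$$
Define
$$\beta_y(x)=\Big(2-\frac{\|x-y\|}r\Big)_+,\qquad\pi_y=\frac{\beta_y}{\max\{1,\sum_{y'\in Y}\beta_{y'}\}}.$$
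Each $\pi_y$ takes values in $[0,1]$, is supported in $B(y,2r)$, and is $C/r$-Lipschitz. Also $\sum_y\pi_y=1$ on $\mathcal M$.

Let $\Sigma_y=E_y\cap\mathbb S^{n_0-1}$, and define
$$d\nu_y(z)=\frac{\pi_y(z)\,dz}{\int_{\Sigma_y}\langle y,z'\rangle_+^k\,dz'}\ \text{ on }\Sigma_y,\qquad q_y(x)=\int\langle x,z\rangle^kd\nu_y(z).$$
The denominator is $\asymp k^{-\dim\Sigma_y/2}$, so $\nu_y$ has mass at most $CA^{2d+1}$. Our approximant is
$$f(x)=\sum_{y\in Y}\langle a_y,x\rangle q_y(x)=\langle F,x^{\otimes(k+1)}\rangle,\qquad F=\sum_{y\in Y}\int\operatorname{Sym}(a_y\otimes z^{\otimes k})\,d\nu_y(z).$$

**Step 2: accuracy.** Fix $x\in\mathcal M$ and write $\|x-y\|=tr$. By (A3), $tr\le\sqrt2$.

Suppose first that $t\ge4$. Each $z$ in the support of $\nu_y$ satisfies
$$-\tfrac12\le-2r\le\langle x,z\rangle\le1-t^2r^2/8.$$
Hence $|q_y(x)|\le CA^{2d+1}e^{-A^2t^2/8}$, while $\pi_y(x)=0$.

Now suppose that $t<4$. Let $P$ be the projection onto $E_y$ and let $\hat x=Px/\|Px\|$. Lemma C.1 gives $\|x-Px\|\le32\kappa r^2$. Therefore
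$$\|x-\hat x\|\le Cr/A^2,\qquad1-\|Px\|^k\le Ck\kappa^2r^4\le C/A^2.$$
We have $q_y(x)=\|Px\|^kq_y(\hat x)$. The number $q_y(\hat x)$ is the mean of $\pi_y$ under the probability density on $\Sigma_y$ proportional to $\langle\hat x,z\rangle_+^k$. Under this density, the mean distance from $\hat x$ is at most $C/\sqrt k=Cr/A$. So $|q_y(x)-\pi_y(x)|\le C/A$.

Finally, write
$$f(x)-f_\star(x)=\sum_y\pi_y(x)\big(\langle a_y,x\rangle-f_\star(x)\big)+\sum_y\langle a_y,x\rangle\big(q_y(x)-\pi_y(x)\big).$$
Lemma C.1 bounds the first sum by $C/A^2$ and gives $|\langle a_y,x\rangle|\le C(1+t)^2$. By (C.1) and the two cases above, the second sum is at most $C/A$ in absolute value. Choose $A$ so that the total is at most $\varepsilon$.

**Step 3: norm.** We use the identity
$$\big\langle\operatorname{Sym}(a\otimes z^{\otimes k}),\operatorname{Sym}(a'\otimes z'^{\otimes k})\big\rangle=\frac{\langle a,a'\rangle\langle z,z'\rangle^k+k\langle a,z'\rangle\langle a',z\rangle\langle z,z'\rangle^{k-1}}{k+1}.$$
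Take $a=a_y$ and $a'=a_{y'}$ with $\|y-y'\|=tr$, and take $z,z'$ in the supports of $\nu_y,\nu_{y'}$. Both $|\langle a,z'\rangle|$ and $|\langle a',z\rangle|$ are at most $1+4(t+2)r/\Delta$. The inner product above is therefore bounded by
$$CA^2(1+t)^2\Big(1+\frac1{k\Delta^2}\Big)|\langle z,z'\rangle|^{k-1}.$$
For $t\ge8$, the argument of Step 2 gives $|\langle z,z'\rangle|^{k-1}\le e^{-A^2t^2/16}$. Integrating and summing over $y,y'$ with (C.1),
$$\|F\|^2\le C_\varepsilon k^{d/2}\Big(1+\frac1{k\Delta^2}\Big)\le\frac{2C_\varepsilon}{h(\sqrt k)} .\qquad∎$$

## D Analysis of the Twisted Pair

*Proof of Proposition 3.* Write $\phi=\theta-\theta'\in[-\pi,\pi]^d$. Inner products within a class and across classes are, respectively,
$$t_\pm(\phi)=\frac34-\eta+\frac1{4d}\sum_{i=1}^d\cos\phi_i\pm\eta\cos m\phi_1 .$$
Both are at least $1/4$. For a kernel that depends only on the inner product,
$$\lambda(K)=\tfrac12\mathbb E_\phi\big[K(t_+)-K(t_-)\big],\tag{D.1}$$
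where $\phi$ is uniform.

**(a)** We have just checked (A3). Since $|\sin mz|\le m|\sin z|$ and $m^2\Delta^2\le1/d$,
$$\|x_+(\theta)-x_-(\theta')\|^2=\frac1d\sum_i\sin^2\frac{\phi_i}2+\Delta^2\cos^2\frac{m\phi_1}2\ge\Delta^2 .$$
This is (A2).

Within a class, the squared distance is at least $\|\phi\|^2/(\pi^2d)$ and at most $C\|\phi\|^2$. This gives (A4), and shows that $\mu_\pm$ have densities $\asymp1$.

The first-order Taylor remainder of $x_\pm$ has norm at most $\frac14(1+\Delta m^2)\|\phi\|^2$. So (R1) holds with constant
$$5d(1+\Delta m^2)\le5d+\kappa/2\le\kappa,$$
which is (A1).

**(b)** Consider a walk on $\mathbb Z^d$ with three kinds of move. It stays put with probability $\frac34-\eta$, takes a uniform nearest-neighbor step with probability $\frac14$, and *jumps* by $\pm me_1$ with probability $\eta$. Its characteristic function is $t_+$, and $t_-$ attaches a minus sign to each jump. By (D.1) and Fourier inversion,
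$$\lambda(t^k)=\mathbb P[\text{after }k\text{ moves the walk is at }0\text{ and the number }N\text{ of jumps is odd}].\tag{D.2}$$

If $N$ is odd, the jumps add up to a vector $z$ with $\|z\|\ge m$. Given the jumps, the other $i=k-N$ moves form a lazy simple random walk. By the standard Gaussian upper bound, this walk ends at $-z$ with probability at most
$$C(1+i)^{-d/2}e^{-cm^2/(1+i)}.$$
Moreover $\mathbb P[N\ge1]\le\min\{1,k\eta\}$, and, since $\eta\le1/16$,
$$\mathbb P[N>k/2]\le2^k\eta^{\lfloor k/2\rfloor+1}\le4\eta2^{-k}.$$
Treating $N\le k/2$ and $N>k/2$ separately gives
$$\lambda(t^k)\le Ch(\sqrt k)\,e^{-cm^2/k}\qquad(k\ge1).$$

Proposition 1 now yields
$$\lambda(K_L)\lesssim\int_1^\infty\chi_L(s)h(s)e^{-cm^2/s^2}\frac{ds}s.$$
For $s\le m$ we have $\chi_L(s)h(s)\le(m/s)^{d+1}\chi_L(m)h(m)$. The integral over $[1,m]$ is thus at most $C\chi_L(m)h(m)\lesssim\int_m^{2m}\chi_Lh\,ds/s$. This proves (b).

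**(c)** Restrict $K$ to $\mathbb S^{2d+2}$ and average it over rotations. By Schoenberg (1942), the average equals $\sum_kb_kP_k(\langle x,x'\rangle)$ with $b_k\ge0$ and $\sum_kb_k\le1$. Here $P_k$ is the Gegenbauer polynomial of index $\alpha=d+\frac12$, normalized by $P_k(1)=1$. Since $\lambda$ is linear in the kernel, it suffices to bound $\sup_k\lambda(P_k)$.

The event in (D.2) requires at least $m+1$ moves. Hence $\lambda(P_k)=0$ for $k\le m$.

For $k>m$ we use the classical bounds
$$|P_k(\cos\nu)|\le C(1+k\nu)^{-\alpha},\qquad|P_k'(\cos\nu)|\le Ck^2(1+k\nu)^{-\alpha}\qquad(0\le\nu\le\pi/2).$$
The first is in Szegő (1975, §7.33). The second follows because $P_k'$ is $k(k+2\alpha)/(2\alpha+1)$ times the normalized polynomial of degree $k-1$ and index $\alpha+1$.

Every $t$ between $t_-(\phi)$ and $t_+(\phi)$ has $c\|\phi\|\le\arccos t\le\pi/2$, and $|t_+-t_-|\le2\eta$. Since $\alpha>d$, (D.1) gives
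$$\lambda(P_k)\lesssim\min\{1,\Delta^2k^2\}\int_{\mathbb R^d}(1+k\|\phi\|)^{-\alpha}d\phi\lesssim h(k).$$

**(d)** Write $\lambda=\lambda(K_L)$ and $\sigma=\frac12\mathbb E_\phi[K_L(t_+)+K_L(t_-)]$. Proposition 1 gives $c\le\sigma\le1$. Part (b) gives $\lambda\lesssim\int_1^\infty h\,ds/s\lesssim\Delta$. Thus $\lambda\le\sigma/8$ if $c_0$ is small.

By translation invariance, for $x\in\mathcal M$,
$$\int K_L(\langle x,x'\rangle)\,d\mu_\pm(x')=\sigma\pm\lambda f_\star(x).$$
This proves the claim for the balanced measure.

For $\mu=\frac34\mu_++\frac14\mu_-$, the same identity shows that $f_j=a_j+b_jf_\star$ on $\mathcal M$, with $a_0=b_0=0$. Under (2.2),
$$a_{j+1}=a_j+\tau\sigma\Big(\frac{1-b_j}2-a_j\Big),\qquad b_{j+1}=b_j+\tau\lambda\int f_\star(f_\star-f_j)\,d\mu .$$
Under (2.3),
$$a_{j+1}=a_j+\tau\sigma\tanh\big(\tfrac12\log3-a_j\big),\qquad b_{j+1}=b_j+\tau\lambda .$$
The square-loss error has norm at most $1$, so $|b_j|\le j\tau\lambda$ in both cases.

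While $|b_j|\le1/2$, both updates of $a$ are nondecreasing functions of $a$. For $a\in[0,\frac14]$, both increments are at least $\tau\sigma(\frac14-a)$. By induction, whenever $j\tau\lambda\le1/8$,
$$a_j\ge\tfrac14\big(1-(1-\tau\sigma)^j\big)\ge\tfrac18\min\{1,j\tau\sigma\}\ge j\tau\lambda\ge b_j .$$
Hence $f_j=a_j-b_j\ge0$ on $\mathcal M_-$. ∎
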